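\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eff}{\operatorname{eff}}
\newcommand{\I}{\mathcal{I}}

\title{How many doses do Bayesian designs for dose-response curves with common parameters need?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
If $M$ Emax, exponential or linear-in-log curves share their location and scale, all parameters can be estimated from $M+2$ doses. We determine the Bayesian $D$-efficiency of designs with few doses, assuming that in each group on its own a three-dose design is optimal. Then $2M+1$ doses always give efficiency at least $(M+2)/(2M+1)$, whereas for suitable variances and independent priors every design with $2M$ doses has efficiency arbitrarily close to zero. For each number of active doses we find the best efficiency up to absolute constants. Suppose that the nonlinear parameters have independent priors and are known up to a factor $R$ (and bounded away from zero in the exponential model). For two groups with arbitrary variances, the worst-case efficiency of the best saturated design is then of exact order $R^{-8/27}$. We also obtain the exact exponents for $M$ groups with equal variances and a common prior range. Sharing only the location parameter causes no loss of this kind.
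\end{abstract}

\section{Introduction}

Phase II trials often compare several administration schedules of one drug. The dose-response curves of the schedules can be expected to agree at placebo, and sometimes also in the scale of the effect. For $M$ three-parameter curves, a common placebo effect leaves $2M+1$ unknown parameters, and a common scale reduces this number to $M+2$. Every dose is a treatment arm, so it is tempting to reduce the number of doses accordingly and to use a saturated design, which has as many doses as parameters.

Design theory for such models begins with \citet{feller}, who work mainly with locally optimal designs. They solve the case of a common location. For two curves with common location and scale they find the best saturated designs and give conditions for their optimality among all designs. \citet{sk} take up the Bayesian $D$-criterion and assemble saturated designs from the solutions for the individual groups. They find efficiencies above $94\%$ in an example with two Emax curves and conclude in favour of saturated designs. They give no general bound on the loss.

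One source of loss is well known. Even for a single curve, the number of support points of a Bayesian optimal design can grow without bound as the prior becomes diffuse \citep{bd}; see \citet{idais} for a recent comparison with saturated designs in generalized linear models. To isolate the effect of sharing parameters, we exclude this source and assume that \emph{in every individual model a saturated design is Bayesian $D$-optimal among all designs}.

Under this assumption a common location is harmless, but a common scale is not. For the Emax, exponential and linear-in-log models we show that exactly $2M+1$ doses are needed for a positive efficiency guarantee that holds for all such priors and all variances. In the worst case, therefore, the common scale saves no doses at all. We also determine, up to absolute constants, the best efficiency for every number of active doses and every such prior. From this we derive exact worst-case rates, for two groups with arbitrary variances and for $M$ groups with equal variances and a common prior range. To our knowledge, no result of this kind was previously available.

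The mechanism is simple. A group carries information on the scale only if it receives two active doses, and this information depends strongly on the unknown nonlinear parameter of the group. A design with few doses must bet in advance on the groups that will turn out to be informative. It therefore solves the problem of choosing a subset of random variables with a large expected maximum, which has been studied by \citet{goel} and \citet{mehta}. A locally optimal design is told which group is best, so the effect cannot be seen in the local theory.

Section \ref{sec2} collects what we need about individual models. Section \ref{sec31} gives the guarantee for the design that combines the individual ones. Sections \ref{sec32} and \ref{sec33} treat a common location and a common location and scale, respectively. Section \ref{sec4} contains an example, and all proofs are in the appendix.

\section{Bayesian $D$-optimal designs for individual regression models}\label{sec2}

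\subsection{Models and optimality criterion}

Doses are scaled to the interval $[0,1]$. Observations at dose $d$ are independent and normal, with variance $\sigma^2$ and mean
\begin{equation}\label{ind}
\theta_1+f_0(d,\vartheta),\qquad \vartheta\in\mathbb{R}^q,\qquad f_0(0,\vartheta)=0 .
\end{equation}
The gradient is $g=(1,\eta^T)^T$, where $\eta=\partial f_0/\partial\vartheta$ is assumed continuous and vanishes at $d=0$. A design $\xi$ is a probability measure with finite support, and its information matrix is $\I(\xi)=\sigma^{-2}\int gg^Td\xi$. All priors have compact support, and $\E$ denotes expectation under the prior. In any model with $m$ parameters we write
\[
\Phi(\xi)=\E\log\det \I(\xi),\qquad
\eff(\xi)=\exp\Big\{\frac{\Phi(\xi)-\sup_\zeta\Phi(\zeta)}{m}\Big\},
\]
where the supremum is over all designs.

Consider the design with equal weights at $0=x_0,x_1,\dots,x_q$, and suppose that its criterion value is finite. Define the Lagrange functions $\ell_j$ by $g(d)=\sum_j\ell_j(d)g(x_j)$ and put $\Lambda=\sum_j\ell_j^2$. By the equivalence theorem \citep[Theorem 2.1]{sk}, this design is optimal among all designs if and only if
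\begin{equation}\label{get}
\E\Lambda(d)\le1\qquad\text{for all }d\in[0,1].
\end{equation}

\subsection{Priors with a three-dose optimal design}

The Emax, exponential and linear-in-log models have $f_0=\theta_2F(d/\beta)$, with $\theta_2\ne0$, $\beta>0$ and
\[
F(x)=\frac{x}{1+x},\qquad F(x)=e^x-1,\qquad F(x)=\log(1+x),
\]
respectively. Put $G(x)=xF'(x)$. Rescaling a coordinate of the gradient by a factor that does not depend on $d$ changes no efficiency, so we take $g=(1,F(d/\beta),G(d/\beta))^T$.

We call a prior for $\beta$ a \emph{three-dose prior} if, for some $a\in(0,1)$, the design with equal weights at $0,a,1$ is Bayesian $D$-optimal among all designs. We call $a$ its interior dose. In each of the three models every point mass is a three-dose prior \citep[Theorem 4.1]{dkbb}. Define
\[
A(a,\beta)=G(a/\beta)^2+G(1/\beta)^2,\qquad
c(a,\beta)=\min_{z\in\mathbb{R}}\sum_{d\in\{a,1\}}\{F(d/\beta)+zG(d/\beta)\}^2 .
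\]
Thus $c/\sigma^2$ is the information on $\theta_2$ in one observation at each of $a$ and $1$ when $\theta_1$ is known. In the Emax model,
\begin{equation}\label{cemax}
c(a,\beta)=\frac{(1-a)^2}{(1+\beta)^4+(a+\beta)^4/a^2}.
\end{equation}
The first lemma shows that three-dose priors can be arbitrarily wide.

\begin{lemma}\label{three}
\begin{enumerate}
\item[(a)] In the Emax model, suppose that $\beta/(1+\beta)\in[u_0,2u_0]$ almost surely for some $u_0>0$. Then the prior is a three-dose prior, with $a/(1-a)\in[u_0,2u_0]$. In particular, this holds with $u_0=1/2$ for every prior on $[1,\infty)$.
\item[(b)] In each of the three models, for every $\delta>0$ there is a $b$ such that every prior on $[b,\infty)$ is a three-dose prior with $|a-1/2|\le\delta$. Moreover, $\beta^4c(a,\beta)$ has a positive finite limit as $(a,\beta)\to(1/2,\infty)$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{props}
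The following hold in each of the three models. In the exponential model, the right-hand sides in (a) and (b) are to be multiplied by $e^{2/b}$.
\begin{enumerate}
\item[(a)] If $0<a<1$ and $\beta,\beta'\in[b,Rb]$, then $c(a,\beta')\le R^4c(a,\beta)$.
\item[(b)] If $a,a'$ are the interior doses of two three-dose priors on $[b,Rb]$ and $\beta,\beta'\in[b,Rb]$, then $c(a',\beta')\le2R^4c(a,\beta)$.
\item[(c)] For a three-dose prior with interior dose $a$, let $d^*=a$ in the Emax model and $d^*=1$ in the other two. Then $\E\log\{A(a,\beta)/G(d^*/\beta)^2\}\le\log24$.
\end{enumerate}
\end{lemma}

\section{Bayesian $D$-efficiency for regression models with common parameters}

There are now $M\ge2$ groups. Group $i$ follows model \eqref{ind} with parameter $\vartheta_i$ and variance $\sigma_i^2$, labelled so that $\sigma_1=\min_i\sigma_i$. The location $\theta_1$ is common, and the vectors $\vartheta_i$ may have further components in common. Let $m$ be the total number of parameters, and let $h_i(d)\in\mathbb{R}^m$ be the gradient of the mean in group $i$ divided by $\sigma_i$. A design $\xi$ assigns a proportion $\lambda_i$ of the observations and a design $\xi_i$ to group $i$, and
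\[
\I(\xi)=\sum_{i=1}^M\lambda_i\int h_ih_i^T\,d\xi_i .
\]
A \emph{dose} of $\xi$ is a support point $(i,d)$. It is \emph{active} if $d>0$.

\subsection{General results}\label{sec31}

For each group take a saturated design with equal weights at $0,x_{i1},\dots,x_{iq}$ and finite criterion value. Let $e_i$ be its efficiency in the individual model under the marginal prior of $\vartheta_i$. The \emph{combined design} $\xi^\circ$ puts equal weights on placebo in group 1 and on all the active doses $x_{ij}$. It has $N=Mq+1$ doses. This is the construction that \citet{feller} and \citet{sk} use for a common location.

\begin{theorem}\label{comb}
If $e_1=\dots=e_M=1$, then $\eff(\xi^\circ)\ge m/N$ for every joint prior with the given marginals and for all variances. For Emax curves with common location and scale the bound is $(M+2)/(2M+1)$, and no larger constant is valid for $\xi^\circ$.
\end{theorem}

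\subsection{Models with the same location parameter}\label{sec32}

If only $\theta_1$ is common, then $m=N$. Theorem \ref{comb} then says that $\xi^\circ$ is optimal among all designs whenever its components are. This is the Bayesian counterpart of Theorem 4.3 of \citet{feller}; Theorem 3.2 of \citet{sk} compares $\xi^\circ$ only with saturated designs. For independent priors, no assumption on the $e_i$ is needed.

\begin{theorem}\label{loc}
Suppose that only $\theta_1$ is common and that $\vartheta_1,\dots,\vartheta_M$ are independent under the prior. Then
\[
\eff(\xi^\circ)^{N}\ge\prod_{i=1}^Me_i^{\,q+1},
\]
with equality if $e_2=\dots=e_M=1$.
\end{theorem}

\subsection{Models with the same location and scale parameters}\label{sec33}

Now let the mean in group $i$ be $\theta_1+\theta_2F(d/\beta_i)$ for one of the three functions $F$. Then $m=M+2$, and we may take
\[
h_i(d)=\sigma_i^{-1}\big(1,\;F(d/\beta_i),\;G(d/\beta_i)\,\mathbf{1}_i^T\big)^T,
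\]
where $\mathbf{1}_i$ is the $i$th unit vector of $\mathbb{R}^M$. \emph{Throughout this subsection the marginal prior of each $\beta_i$ is a three-dose prior}, with interior dose $a_i$. We shall see that no analogue of Theorem \ref{loc} holds.

For $1\le s\le M$, let $\eff_s$ be the supremum of the efficiencies of all designs with at most $M+s$ active doses. Placebo is not counted. The designs in Theorems 3.3--3.5 of \citet{sk} belong to the case $M=2$, $s=1$.

For $S\subset\{1,\dots,M\}$, let $\xi_S$ put equal weights on the following doses: placebo in group 1, the doses $a_i$ and $1$ in each group $i\in S$, and the single dose $d^*$ of Lemma \ref{props}(c) in each other group. For $S=\{1,\dots,M\}$ this is $\xi^\circ$, and for $|S|=1$ it is saturated. Finally, put
\[
X_i=\log\frac{c(a_i,\beta_i)}{\sigma_i^2},\qquad
\Gamma_s(X)=\E\max_{1\le i\le M}X_i-\max_{|S|=s}\E\max_{i\in S}X_i .
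\]

\begin{theorem}\label{main}
For all variances, all joint priors with three-dose marginals and all $1\le s\le M$,
\[
\tfrac14\,24^{-(M-s)/m}\,e^{-\Gamma_s(X)/m}\;\le\;\max_{|S|=s}\eff(\xi_S)\;\le\;\eff_s\;\le\;4\,e^{-\Gamma_s(X)/m}.
\]
\end{theorem}

The two bounds differ by an absolute factor, whatever the number of groups. If the same group has the largest $X_i$ almost surely, as happens for point priors, then $\Gamma_s(X)=0$. A large loss thus requires uncertainty about the ranking of the groups.

The next two theorems give the worst case when each $\beta_i$ is known up to a factor $R\ge1$. \emph{In the exponential model, both theorems refer only to priors with $\beta_i\ge b_0$ for a fixed $b_0>0$, and their lower bounds are to be multiplied by $e^{-1/(2b_0)}$.} We begin with the setting of \citet{sk}.

\begin{theorem}\label{two}
Let $M=2$. Take the infimum over all variances and all independent three-dose priors with $\beta_i\in[b_i,Rb_i]$ for some $b_1,b_2>0$. Then
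\[
\tfrac19R^{-8/27}\;\le\;\inf\ \sup\{\eff(\xi):\ \xi\text{ has at most four doses}\}\;\le\;5R^{-8/27}.
\]
If $\beta_1$ and $\beta_2$ may be dependent, the same holds with $R^{-1/2}$ in place of $R^{-8/27}$.
\end{theorem}

\begin{theorem}\label{many}
Let $1\le s<M$ and let the variances be equal. Take the infimum over all independent three-dose priors with $\beta_1,\dots,\beta_M\in[b,Rb]$ for some $b>0$. Then
\[
\tfrac1{96}R^{-4\gamma/(M+2)}\le\inf\eff_s\le4R^{-4\gamma/(M+2)},\qquad
\gamma=\Big(1-\frac sM\Big)\Big(\frac sM\Big)^{s/(M-s)} .
\]
If the $\beta_i$ may be dependent, the same holds with $\gamma=1-s/M$.
\end{theorem}

The priors that give the upper bounds are two-point priors with $\beta_i$ beyond the largest dose. Their construction uses only that $F$ is analytic at $0$ with $F(0)=0$ and $F'(0)F''(0)\ne0$. We have not determined the exponents for $M\ge3$ with unequal variances or separate ranges, but the critical number of doses is the same in all cases.

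\begin{corollary}\label{threshold}
In each of the three models and for every $M\ge2$, the design $\xi^\circ$ with $2M+1$ doses has efficiency at least $(M+2)/(2M+1)$ for all variances and all priors with three-dose marginals. For every $\varepsilon>0$ there are variances and independent three-dose priors under which every design with at most $2M$ doses has efficiency below $\varepsilon$. For designs with fewer than $2M$ active doses, the variances can be taken equal.
\end{corollary}

Theorem \ref{main} also limits the prospects of extending explicit characterisations from saturated designs to general dose budgets.

\begin{corollary}\label{hard}
Fix $\varepsilon\in(0,1]$ and consider Emax curves with equal variances. The input consists of $M$, $s$ and independent priors on $[1,\infty)$ with finitely many rational atoms and rational weights. Unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time algorithm always returns a design with at most $M+s$ active doses and efficiency at least $\varepsilon\eff_s$.
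\end{corollary}

\section{Example}\label{sec4}

Consider two Emax curves with common location and scale and equal variances. The example of \citet{sk} has $\beta_1\in[0.2,0.5]$ and $\beta_2\in[0.6,0.9]$. Both priors are three-dose priors by Lemma \ref{three}(a), with $a_1\approx0.198$ and $a_2\in[0.27,0.33]$. Formula \eqref{cemax} gives $c(a_1,\beta_1)>0.05>c(a_2,\beta_2)$ throughout, so $\Gamma_1(X)=0$. That example is therefore of the most favourable kind.

Now let $\beta_1,\beta_2$ be independent, each uniform on $\{\beta_-,\beta_+\}$, where $\beta_-\beta_+\ge1$ and Lemma \ref{three}(a) applies. The proof of that lemma shows that $a/(1-a)$ is the geometric mean of the two values of $\beta/(1+\beta)$. The saturated design $\xi^a$ of type (1) in Theorem 3.3 of \citet{sk} uses $0,a,1$ in group 1 and the best single dose in group 2, which here is $1$. The design $\xi^\circ$ adds the dose $a$ to group 2.

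Put $r_i=a(1+\beta_i)^2/(a+\beta_i)^2$ and $\tau=(a+\beta_1)^2/(a+\beta_2)^2$. Then
\[
h_2(a)=r_2h_2(1)+\tau h_1(a)-\tau r_1h_1(1)+\{1-r_2-\tau(1-r_1)\}h_1(0).
\]
Hence $\det\I(\xi^\circ)/\det\I(\xi^a)=(4/5)^4\,T$, where
\[
T=1+r_2^2+\tau^2(1+r_1^2)+\{1-r_2-\tau(1-r_1)\}^2,
\]
and so $\eff(\xi^a)\le\frac54\exp(-\frac14\E\log T)$. Table \ref{tab} evaluates this bound. In every row the saturated design is exactly optimal in each individual model, and $\eff(\xi^\circ)\ge80\%$ by Theorem \ref{comb}.

\begin{table}[h!]
\centering
\begin{tabular}{|cc|c|c|}
\hline
$\beta_-$&$\beta_+$&$a$&$\eff(\xi^a)$ is at most\\
\hline
$1/2$&$2$&$0.320$&$79\%$\\
$1$&$10$&$0.403$&$64\%$\\
$1$&$100$&$0.413$&$36\%$\\
$1$&$1000$&$0.414$&$21\%$\\
\hline
\end{tabular}
\caption{\it Upper bounds, rounded up, for the efficiency of the saturated design.}\label{tab}
\end{table}

The effect is not confined to two-point priors. If $\beta_1,\beta_2$ are independent and log-uniform on $[1,R]$, then $X_i=-4\log\beta_i+O(1)$ by \eqref{cemax}, and Theorem \ref{main} shows that $\eff_1$ is of exact order $R^{-1/6}$.

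\appendix
\section{Appendix}

For the three models write
\[
\Delta(d,\beta)=F(d/\beta)G(1/\beta)-F(1/\beta)G(d/\beta).
\]
The function $H=F/G$ is strictly monotone, as shown in the proof of Lemma \ref{props}, so $\Delta(a,\beta)\neq0$ for $0<a<1$. For the nodes $0,a,1$ we have
\[
c=\Delta(a,\beta)^2/A,\qquad \ell_1(d)=\Delta(d,\beta)/\Delta(a,\beta),\qquad \Lambda'(a)=2\ell_1'(a).
\]
Since $\Lambda(a)=1$, condition \eqref{get} implies that
\begin{equation}\label{foc}
\E\,\ell_1'(a)=0
\end{equation}
for every three-dose prior with interior dose $a$.

\begin{proof}[\textbf{Proof of Lemma \ref{three}}]
(a) Put $u=\beta/(1+\beta)$, $\alpha=a/(1-a)$ and
\[
v=\frac{d-a}{d+a-2ad},\qquad w=\frac{\alpha-u}{\alpha+u}.
\]
The doses $0,a,1$ correspond to $v=-1,0,1$, and
\begin{equation}\label{mob}
\frac{F(d/\beta)}{F(1/\beta)}=\frac{(1+v)(1+w)}{2(1+vw)} .
\end{equation}
Since $G=F-F^2$, the components of $g$ span the quadratics in $v$ divided by $(1+vw)^2$. Therefore
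\begin{equation}\label{lag}
\ell_0=\frac{-v(1-v)(1-w)^2}{2(1+vw)^2},\quad
\ell_1=\frac{1-v^2}{(1+vw)^2},\quad
\ell_2=\frac{v(1+v)(1+w)^2}{2(1+vw)^2},
\end{equation}
and \eqref{foc} reads $\E w=0$.

Choose $\alpha\in[u_0,2u_0]$ with $\E w=0$. Then $|w|\le1/3$. As $w=\tanh\{\frac12\log(\alpha/u)\}$ ranges over an interval of length at most $\frac12\log2$, we also have $\E w^2\le(\log2)^2/16<1/32$. Put $z=vw$. From $\ell_0+\ell_1+\ell_2=1$ we obtain
\[
1-\Lambda=2\ell_1(1-\ell_1)+2\ell_0\ell_2\ge(1-v^2)\,\frac{4z+2z^2+\frac32v^2}{(1+z)^4}.
\]
With $y=1+z\ge2/3$,
\[
\frac{4z+2z^2}{(1+z)^4}=4z-2z^2\big(2y^{-1}+2y^{-2}+2y^{-3}+y^{-4}\big)\ge4z-39z^2 .
\]
Since $\E z=0$, Jensen's inequality gives $\E(1+z)^{-4}\ge1$. Hence
\[
1-\E\Lambda\ge v^2(1-v^2)\big(\tfrac32-\tfrac{39}{32}\big)\ge0,
\]
which is \eqref{get}.

(b) Let $t=1/\beta$ and $F(x)=F_1x+F_2x^2+\dots$, where $F_1F_2\ne0$. The components of $g$ span the same space as $1$, $F(td)/t$ and $\{G(td)-F(td)\}/t^2$. These functions extend analytically to $t=0$, where they equal $1$, $F_1d$ and $F_2d^2$. So $\Lambda$ is analytic in $(d,a,t)$ near $[0,1]\times\{1/2\}\times\{0\}$. At $t=0$ it is a quartic in $d$ with positive leading coefficient, and $\Lambda'(a)=2(1-2a)/\{a(1-a)\}$.

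For small $\delta$ we can therefore find $t_0>0$ with two properties for all $t\le t_0$. First, $\Lambda^{(4)}>0$ on $[0,1]$ whenever $|a-1/2|\le\delta$. Second, $\Lambda'(a)$ is positive for $a=1/2-\delta$ and negative for $a=1/2+\delta$. For a prior on $[1/t_0,\infty)$, choose $a$ between these values with $\E\Lambda'(a)=0$. Then $P=\E\Lambda-1$ vanishes at $0$ and $1$ and has a double zero at $a$. By the remainder formula for Hermite interpolation,
\[
P(d)=d(d-1)(d-a)^2P^{(4)}(d')/24\le0
\]
for some $d'\in[0,1]$. This is \eqref{get}.

Finally, $\Delta=F_1F_2t^3a(1-a)+O(t^4)$ and $A=F_1^2t^2(1+a^2)+O(t^3)$, so $\beta^4c\to F_2^2/20$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{props}}]
(a) With $t=1/\beta$ and $k(x)=x|H'(x)|$,
\[
c=\frac{\{H(t)-H(at)\}^2}{G(at)^{-2}+G(t)^{-2}},\qquad |H(t)-H(at)|=\int_a^1k(yt)\frac{dy}{y}.
\]
Call $xf'(x)/f(x)$ the elasticity of a function $f$. The elasticity of $c$ in $t$ is twice a weighted average of elasticities of $k$ plus twice a weighted average of elasticities of $G$, taken at points of $(0,t]$. We bound these in each model.
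\begin{itemize}
\item Emax: $H=1+x$ and $k=x$. The elasticity of $k$ is $1$, and that of $G$ lies in $[-1,1]$.
\item Linear-in-log: $H=(1+x)\log(1+x)/x$ and $k=\int_0^1xy/(1+xy)\,dy$. Both elasticities lie in $[0,1]$.
\item Exponential: $H=(1-e^{-x})/x$ and $k=\int_0^1xye^{-xy}dy=x^{-1}\int_0^xye^{-y}dy$. Thus $k/x$ decreases and $xk$ increases, so the elasticity of $k$ lies in $[-1,1]$. That of $G$ is $1+x$.
\end{itemize}
The elasticity of $c$ therefore lies in $[0,4]$, or in $[0,4+2t]$ in the exponential model. So for $\beta\le\beta'$,
\begin{equation}\label{osc}
c(a,\beta')\le c(a,\beta)\le(\beta'/\beta)^4c(a,\beta'),
\end{equation}
with an extra factor $e^{2/\beta-2/\beta'}$ on the right in the exponential model. This proves (a).

(b) By \eqref{foc} and continuity, there is a $\beta^*\in[b,Rb]$ for which $a$ is a critical point of $\Delta(\cdot,\beta^*)$. The ratio $G'/F'$ equals $(1-x)/(1+x)$, $1+x$ or $1/(1+x)$. It is strictly monotone, so the critical point is unique. The point mass at $\beta^*$ is a three-dose prior, and by \eqref{foc} its interior dose must be $a$.

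Hence $\Lambda\le1$ at $\beta^*$. By the Cauchy--Schwarz inequality, every combination $f$ of $F(\cdot/\beta^*)$ and $G(\cdot/\beta^*)$ satisfies $f(d)^2\le f(a)^2+f(1)^2$ on $[0,1]$. It follows that $c(a',\beta^*)\le2c(a,\beta^*)$. Using \eqref{osc} twice,
\[
c(a',\beta')\le(\beta^*/b)^4c(a',\beta^*)\le2(\beta^*/b)^4c(a,\beta^*)\le2R^4c(a,\beta).
\]
In the exponential model the extra factors multiply to at most $e^{2/b}$.

(c) In the exponential and linear-in-log models $G$ is increasing, so $A\le2G(1/\beta)^2$. In the Emax model put $y=F(a/\beta)/F(1/\beta)$, which equals $(1+w)/2$ by \eqref{mob}. As $G=F(1-F)$, we have $A/G(a/\beta)^2\le1+y^{-2}$.

Condition \eqref{get} gives $\E\ell_1\le1$, so $\E(1-v)/(1+vw)^2\le1/(1+v)$ by \eqref{lag}. Integration over $v\in(0,1)$ yields
\[
\E\,\frac{w-\log(1+w)}{w^2}\le\log2 .
\]
The numerator is nonnegative, $w^2\le1$ and $\E w=0$. Hence $-\E\log(1+w)\le\log2$, that is, $-\E\log y\le\log4$. Since $\E y=1/2$,
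\[
\E\log(1+y^{-2})\le\E\log(1+y)-2\E\log y\le\log\tfrac32+\log16=\log24.\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{comb}}]
Write $\I(\xi^\circ)=VV^T/N$, where the columns of $V$ are the vectors $h_i$ at the doses of $\xi^\circ$. Let $\ell_{ij}$ and $\Lambda_i$ denote the functions $\ell_j$ and $\Lambda$ for group $i$. Then
\[
h_i(d)=\frac{\sigma_1}{\sigma_i}\ell_{i0}(d)h_1(0)+\sum_{j=1}^q\ell_{ij}(d)h_i(x_{ij}),
\]
so $h_i(d)=Vz$ with $|z|^2\le\Lambda_i(d)$. The matrix $V$ has rank $m$ almost surely, because each individual design identifies the parameters of its group. As $V^T(VV^T)^{-1}V$ is an orthogonal projection, $h_i^T\I(\xi^\circ)^{-1}h_i\le N\Lambda_i$.

By \eqref{get}, $\E\operatorname{tr}\{\I(\xi^\circ)^{-1}\I(\xi)\}\le N$ for every design $\xi$. As in \citet{atwood}, the arithmetic--geometric mean inequality and Jensen's inequality now give $\Phi(\xi)-\Phi(\xi^\circ)\le m\log(N/m)$.

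For sharpness take Emax curves with point priors $\beta_i=\beta$, so that $a=\beta/(1+2\beta)$. Let $\sigma_1=1$ and $\sigma_i=\sigma$ for $i\ge2$. Compare $\xi^\circ$ with $\xi_{\{1\}}$, which has $m$ doses. Multiply the coordinates of $\beta_2,\dots,\beta_M$ by $\sigma$ and let $\sigma\to\infty$. Both information matrices become block diagonal, and
\[
\frac{\det\{N\I(\xi^\circ)\}}{\det\{m\I(\xi_{\{1\}})\}}\longrightarrow\Big\{1+\frac{G(1/\beta)^2}{G(a/\beta)^2}\Big\}^{M-1}.
\]
This limit tends to $1$ as $\beta\to0$. So $\eff(\xi^\circ)$ comes arbitrarily close to $m/N$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{loc}}]
Let $\Phi(\xi)>-\infty$, and let $\nu_i=N\lambda_i\xi_i$ have total mass $n_i$. Put
\[
B_i=\int\eta\eta^Td\nu_i,\qquad u_i=\min_z\int(1+z^T\eta)^2d\nu_i,\qquad D_i=\det\big(\eta(x_{i1}),\dots,\eta(x_{iq})\big)^2 .
\]
These quantities depend only on $\vartheta_i$. Taking a Schur complement gives
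\[
\det\{N\I(\xi)\}=\Big(\sum_iu_i/\sigma_i^2\Big)\prod_i\sigma_i^{-2q}\det B_i .
\]
For $\xi^\circ$ we have $u_1=1$, $u_i=0$ for $i\ge2$, and $\det B_i=D_i$. Therefore
\begin{equation}\label{locid}
\Phi(\xi)-\Phi(\xi^\circ)=\E\log\sum_i\frac{\sigma_1^2}{\sigma_i^2}u_i+\sum_i\E\log\frac{\det B_i}{D_i}.
\end{equation}

Let $L_i=-(q+1)\log e_i$. In the individual model with unit variance, adding mass $t\ge0$ at placebo to $\nu_i$ gives the determinant $(u_i+t)\det B_i$. By the definition of $e_i$,
\begin{equation}\label{locind}
\E\log\frac{(u_i+t)\det B_i}{D_i}\le L_i+(q+1)\log\frac{n_i+t}{q+1}\le L_i+n_i+t-q-1 .
\end{equation}
Let $t_i$ be the smallest $t\ge0$ with $\E(u_i+t)^{-1}\le1$, and put $W_i=(u_i+t_i)^{-1}$. Then $\E W_i\le1$, with equality if $t_i>0$. Hence $\E u_iW_i=1-t_i$. By $\log x\le x-1$ and independence,
\[
\E\log\sum_iu_i+\sum_j\E\log W_j\le\sum_i\E\Big(u_i\prod_jW_j\Big)-1\le M-1-\sum_it_i .
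\]
Add to this the $M$ inequalities \eqref{locind} with $t=t_i$, and use $\sum_in_i=Mq+1$ and $\sigma_1\le\sigma_i$. The right-hand side of \eqref{locid} is then at most $\sum_iL_i$, which is the assertion.

For the case of equality, let $\nu_i$ be the counting measure on $x_{i1},\dots,x_{iq}$ for $i\ge2$, and let $\nu_1$ be any measure of mass $q+1$. Then \eqref{locid} equals $\E\log(u_1\det B_1/D_1)$, whose supremum is $L_1$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{main}}]
We may assume that every group has an active dose, since otherwise $\I(\xi)$ is singular. Let $\nu_i=\lambda_i\xi_i$, $A_i=A(a_i,\beta_i)$ and $B_i=\int G(d/\beta_i)^2d\nu_i>0$. Define nonnegative definite $2\times2$ matrices $U_i$ by
\[
(x,y)\,U_i\,(x,y)^T=\sigma_i^{-2}\min_z\int\{x+yF(d/\beta_i)+zG(d/\beta_i)\}^2d\nu_i .
\]
Eliminating the last $M$ coordinates gives
\begin{equation}\label{schur}
\det\I(\xi)=\det\Big(\sum_iU_i\Big)\prod_i\frac{B_i}{\sigma_i^2}.
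\end{equation}
Let $S(\xi)$ be the set of groups with at least two active doses. Then $(U_i)_{22}=0$ for $i\notin S(\xi)$.

Put $\rho_i=\int\Lambda_i\,d\nu_i$, so that $\E\rho_i\le\lambda_i$ by \eqref{get}. Every combination $f$ of $F(\cdot/\beta_i)$ and $G(\cdot/\beta_i)$ vanishes at $0$, so the Cauchy--Schwarz inequality gives $\int f^2d\nu_i\le\rho_i\{f(a_i)^2+f(1)^2\}$. Consequently
\begin{equation}\label{entries}
B_i\le\rho_iA_i,\qquad (U_i)_{22}\le\rho_ie^{X_i},\qquad (U_i)_{11}\le\lambda_i/\sigma_i^2 .
\end{equation}
For every nonempty $S\supset S(\xi)$ it follows that
\begin{equation}\label{detU}
\det\Big(\sum_iU_i\Big)\le\sigma_1^{-2}\Big(\sum_i\rho_i\Big)\max_{i\in S}e^{X_i}.
\end{equation}
By Jensen's inequality, $\E\log\sum_i\rho_i\le0$ and $\sum_i\E\log\rho_i\le\sum_i\log\lambda_i\le-M\log M$. With $K=-\log\sigma_1^2+\sum_i\E\log(A_i/\sigma_i^2)$ we obtain
\begin{equation}\label{up}
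\Phi(\xi)\le K-M\log M+\E\max_{i\in S}X_i .
\end{equation}

Next consider $\xi_S$ with $|S|=s$. It has $n=M+s+1\le2M+1$ doses. Here $B_i=A_i/n$ for $i\in S$, and $B_i=G(d^*/\beta_i)^2/n$ otherwise. The matrix $\sum_iU_i$ is the sum of the placebo term $\operatorname{diag}(1/(n\sigma_1^2),0)$ and a nonnegative definite matrix whose $(2,2)$ entry is $\sum_{i\in S}e^{X_i}/n$. Its determinant is therefore at least $\max_{i\in S}e^{X_i}/(n^2\sigma_1^2)$. By \eqref{schur} and Lemma \ref{props}(c),
\begin{equation}\label{low}
\Phi(\xi_S)\ge K-m\log(2M+1)-(M-s)\log24+\E\max_{i\in S}X_i .
\end{equation}

Since $(2M+1)^2\le8\cdot2^M$ for $M\ge2$, we have
\[
(2M+1)^m/M^M\le\sqrt e\,2^M(2M+1)^2\le4^m .
\]
Comparing \eqref{low} with \eqref{up} for the set of all groups gives the lower bound of the theorem. Comparing \eqref{up} with \eqref{low} for the set of all groups gives
\begin{equation}\label{effup}
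\eff(\xi)\le4\exp\Big\{-\frac1m\Big(\E\max_{1\le i\le M}X_i-\E\max_{i\in S}X_i\Big)\Big\}
\end{equation}
for every nonempty $S\supset S(\xi)$. A design with at most $M+s$ active doses has $|S(\xi)|\le s$, and the upper bound follows.
\end{proof}

Two further lemmas are needed. The first is in the spirit of the additive prophet inequality of \citet{hk}, with a subset chosen in advance in place of a stopping rule. For $s=1$ and a common range, this comparison has been studied by \citet{saint}.

\begin{lemma}\label{maxima}
Let $1\le s<M$. The following four bounds hold, and each is attained by two-valued variables.
\begin{enumerate}
\item[(a)] If $Z_1,\dots,Z_M$ take values in $[0,1]$, then $\Gamma_s(Z)\le1-s/M$. If they are also independent, then $\Gamma_s(Z)\le(1-s/M)(s/M)^{s/(M-s)}$.
\item[(b)] If $M=2$ and each $Z_i$ takes values in its own interval of length $1$, then $\Gamma_1(Z)\le1/2$. If they are also independent, then $\Gamma_1(Z)\le8/27$.
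\end{enumerate}
\end{lemma}

\begin{proof}
(a) A uniformly random $s$-subset contains a given maximising index with probability $s/M$. This gives the first bound, with equality when $Z$ is a uniformly chosen unit vector.

For independent variables put $p(S)=\int_0^1\prod_{i\in S}\Pr(Z_i\le x)\,dx$. Then $p(\emptyset)=1$, and $p(S)=1-\E\max_{i\in S}Z_i$ for nonempty $S$. Distribution functions are nondecreasing, so Chebyshev's integral inequality gives
\[
p(S\cup\{i,j\})\,p(S)\ge p(S\cup\{i\})\,p(S\cup\{j\})
\]
for distinct $i,j\notin S$. Build sets $S_0=\emptyset\subset S_1\subset\dots\subset S_M$ by adding at each step an index that minimises $p$. Then $p(S_{j+1})p(S_{j-1})\ge p(S_j)^2$.

If $p(S_1)=0$, then $\Gamma_s(Z)=0$. Otherwise $\log p(S_j)$ is finite and convex in $j$ and vanishes at $j=0$, so $p(S_M)\ge p(S_s)^{M/s}$. Hence
\[
\Gamma_s(Z)\le p(S_s)-p(S_M)\le\max_{0\le x\le1}(x^s-x^M)=(1-s/M)(s/M)^{s/(M-s)} .
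\]
Equality holds for Bernoulli variables with $\Pr(Z_i=0)=(s/M)^{1/(M-s)}$.

(b) Let $D=Z_1-Z_2-\E(Z_1-Z_2)$. Then $\Gamma_1(Z)\le\E D^+=\frac12\E|D|$, with equality if the means agree. The variable $D$ ranges over an interval of length at most $2$, so its variance is at most $1$ and $\frac12\E|D|\le\frac12$. Equality holds for $Z_1=-Z_2=\pm\frac12$ with equal probabilities.

In the independent case, replace each $Z_i$ by a variable with the same mean on the end-points of its interval. By convexity, $\E|D|$ does not decrease. The centred variables are then centred Bernoulli variables with parameters $p_1,p_2$, and by symmetry we may assume $p_1\ge p_2$. Now
\[
\E D^+=p_1(1-p_2)(1-p_1+p_2)\le(2/3)^3,
\]
because the three factors sum to $2$. Equality holds for centred Bernoulli variables with $p_1=2/3$ and $p_2=1/3$.
\end{proof}

\begin{lemma}\label{transfer}
Let $Z$ be a bounded random vector and $1\le s<M$. For large $b$, each of the following priors has three-dose marginals.
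\begin{enumerate}
\item[(a)] Let $\sigma_i=1$ and $\beta_i=be^{-Z_i/4}$ for all $i$. Then $\limsup_{b\to\infty}\eff_s\le4e^{-\Gamma_s(Z)/m}$.
\item[(b)] Let $\sigma_1=1$ and $\beta_1=\sigma^{1/2}be^{-Z_1/4}$, and for $i\ge2$ let $\sigma_i=\sigma$ and $\beta_i=be^{-Z_i/4}$. Here $\log\sigma^2=1+2\max_i\|Z_i\|_\infty$. For large $b$, every design with at most $M+s+1$ doses has efficiency at most $5e^{-\Gamma_s(Z)/m}$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Lemma \ref{three}(b), in both cases the marginals are three-dose priors for large $b$. Moreover $X_i=Z_i+C_b+o(1)$ uniformly, with a constant $C_b$ that does not depend on $i$. Hence $\Gamma_s(X)\to\Gamma_s(Z)$, and (a) follows from Theorem \ref{main}.

In (b), inequality \eqref{effup} settles all designs with $|S(\xi)|\le s$. Any other nonsingular design has exactly two doses in each of $s+1$ groups and one dose in each remaining group. Then $\det U_1=0$, and $U_1=0$ if $1\notin S(\xi)$. Choose $S\subset S(\xi)\setminus\{1\}$ with $|S|=s$, and put $U'=\sum_{i\ge2}U_i$. Nonnegative definiteness gives
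\[
2|(U_1)_{12}U'_{12}|\le(U_1)_{11}U'_{22}+(U_1)_{22}U'_{11},
\]
so that
\[
\det(U_1+U')\le2(U_1)_{11}U'_{22}+2U'_{11}(U_1+U')_{22}.
\]
Write $Y=(\sum_i\rho_i)\max_{i\in S}e^{X_i}$. The first term vanishes if $1\notin S(\xi)$, and otherwise it is at most $2\lambda_1Y$ by \eqref{entries}. For large $b$ we have $\sigma^{-2}\max_ie^{X_i}\le\min_ie^{X_i}$, so by \eqref{entries} the second term is at most $2(1-\lambda_1)Y$.

Thus \eqref{detU} holds for this $S$ with an extra factor $2$, and \eqref{effup} holds with an extra factor $2^{1/m}$. Since $4\cdot2^{1/m}\le4\cdot2^{1/4}<5$, the assertion follows.
\end{proof}

\begin{proof}[\textbf{Proof of Theorems \ref{two} and \ref{many}}]
In Theorem \ref{two}, each $X_i$ lies in an interval of length $4\log R$ by Lemma \ref{props}(a). Lemma \ref{maxima}(b) and Theorem \ref{main} give the lower bound, because $m=4$, the designs $\xi_{\{i\}}$ have four doses, and $4\cdot24^{1/4}<9$.

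In Theorem \ref{many}, all $X_i$ lie in one interval of length $4\log R+\log2$ by Lemma \ref{props}(b). Lemma \ref{maxima}(a) and Theorem \ref{main} give the lower bound, because $4\cdot24^{(M-s)/m}2^{1/m}\le96$.

In the exponential model these intervals are longer by at most $2/b_0$. As $m\ge4$, this costs at most a factor $e^{-1/(2b_0)}$.

For the upper bounds, let $Z$ be $4\log R$ times the relevant extremal vector of Lemma \ref{maxima}. Apply Lemma \ref{transfer}(b) for Theorem \ref{two} and Lemma \ref{transfer}(a) for Theorem \ref{many}.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{threshold}}]
The first statement is Theorem \ref{comb}. For the others apply Lemma \ref{transfer} with $s=M-1$, taking for $Z$ a large multiple of the independent extremal vector of Lemma \ref{maxima}(a).
\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{hard}}]
Maximising an expected maximum over subsets is known to be NP-hard; see \citet{goel} and \citet{mehta}, who also use the device of encoding each edge of a graph in two distributions. We need a version with polynomially bounded values and a large additive gap. We reduce from the independent set problem for cubic graphs, which is NP-complete \citep[problem GT20]{gj}.

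Let the graph have vertices $1,\dots,M$ and edges $E_1,\dots,E_n$, and let $s$ be the target size. Put $\delta=1/(2sn)$ and $r=1-\delta$, and let $Q$ be a positive integer. Divide $\{0,\dots,L-1\}$ into $n$ consecutive blocks, the $j$th of length $\lceil Qr^{-s(n-j)}\rceil\le2Q$; this defines $L$. Let $Z_1,\dots,Z_M$ be independent with values in $\{0,\dots,L\}$ and
\[
\Pr(Z_i\le x)=r^{\,n-j+\mathbf{1}\{i\in E_j\}}\qquad\text{for $x$ in block $j$}.
\]
The right-hand side is nondecreasing in $x$. Suppose that $|S|=s$ and that $S$ contains $e(S)$ edges. Summing $\prod_{i\in S}\Pr(Z_i\le x)$ over $x<L$ gives
\[
L-\E\max_{i\in S}Z_i=Q\{n-3s\delta+\delta^2e(S)\}+\kappa_S,\qquad0\le\kappa_S\le n .
\]

Take $\beta_i=2^{L-Z_i}$. By Lemma \ref{three}(a) and \eqref{cemax}, these are three-dose priors, and $X_i$ differs from $(4\log2)(Z_i-L)-\log\sigma^2$ by at most an absolute constant. Let the algorithm return $\xi$, and enlarge $S(\xi)$ to a set $S$ of size $s$. By \eqref{effup} and the lower bound of Theorem \ref{main}, $\E\max_{i\in S}Z_i$ is within $C_\varepsilon M$ of its maximum over all $s$-subsets, where $C_\varepsilon$ depends only on $\varepsilon$.

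Let $Q$ be the least integer with $Q\delta^2>C_\varepsilon M+n$. Then $S$ is independent whenever an independent set of size $s$ exists. The numbers $Q$ and $L$, and hence the size of the input, are polynomial in $M$.
\end{proof}

\end{document}
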